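# The Exact Minimax Rate of Uniformly Convex Optimization from Noisy Gradient Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramdas and Singh showed that $T$ noisy signs of partial derivatives suffice to minimize a $k$-uniformly convex function adaptively at the rate $\tilde O(T^{-k/(2k-2)})$. Their theorem needs a smoothness condition of order $k$ along every coordinate line, which for $k>2$ excludes even $\|x\|^k$. We remove this condition and determine the resulting minimax rate. On a cube of any fixed dimension $d\ge2$, we give an algorithm that knows only $T$ and $d$ and has expected error $O\big((\log^{d-1}T/T)^{k/(2k-2)}\big)$ for every smooth convex function with growth of order $k$. For every $k>2$ we prove a matching lower bound, which holds for uniformly convex functions with known parameters. Under the condition of Ramdas and Singh, the same algorithm has error $O(T^{-k/(2k-2)})$, with no logarithmic factor.

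## 1 Introduction

Active threshold learning with noise exponent $k$ and first-order stochastic minimization of $k$-uniformly convex functions share the minimax rate $T^{-k/(2k-2)}$ [2, 3, 4]. Ramdas and Singh [1] turned this parallel into an algorithm. They ran randomized coordinate descent with an adaptive threshold learner as the line search, and reached that rate up to logarithms from noisy gradient signs alone.

Their analysis requires the function to be flat to order $k$ at its minimum along every coordinate line. They note that their method has a worse rate if the gradient is only assumed to be Lipschitz. To our knowledge, the best rate under this standard assumption has remained unknown. We show that the exponent of $T$ survives, and that a factor of exactly $\log^{d-1}T$ in the number of queries is lost when $k>2$.

Sections 1 and 2 give the model and background. Sections 3 and 4 develop the algorithm, and Section 5 proves the lower bound.

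### 1.1 Setup of the Optimization Problem

Fix $d\ge2$ and $S=[0,1]^d$, with the Euclidean norm. Throughout, $f$ is convex on $S$ with an $H$-Lipschitz gradient. It has minimum $f^*$ at a point $x^*$, which may lie on the boundary. For $k\ge2$ and $\lambda>0$, we call $f$ *uniformly convex* (UC) if
$$f(x')\ge f(x)+\nabla f(x)^\top(x'-x)+\tfrac\lambda2\|x'-x\|^k\qquad(x,x'\in S).$$
Our main upper bound needs only the weaker *growth condition*
$$f(x)-f^*\ge\tfrac\lambda2\|x-x^*\|^k\qquad(x\in S).\tag{1}$$
Let $x^{(j)}$ minimize $f$ on the segment of $S$ through $x$ in direction $j$. The additional hypothesis of [1], local $k$-strong smoothness, is
$$\textbf{LkSS:}\qquad|\partial_jf(x)|\le\Lambda\|x-x^{(j)}\|^{k-1}\quad\text{for all }x,j.$$

### 1.2 The Sign Oracle

A query $(x,j)$ returns an independent sign in $\{-1,+1\}$ with mean
$$m_j(x)=c_j(x)\,\partial_jf(x),\qquad0<\mu\le c_j(x)\le M.\tag{2}$$
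The functions $c_j$ are unknown and otherwise arbitrary. This is the oracle of [1] with its constants made explicit. It includes oracles whose advantage is proportional to the derivative when the derivative is small and is bounded below elsewhere, since $\nabla f$ is bounded. Note that (2) gives $|\partial_jf|\le1/\mu$, and so $f-f^*\le d/\mu$.

Constants $c,C>0$ may change from line to line. They may depend on $d$ and on the parameters in the hypotheses, but not on $T$ or on the particular function and oracle. We write $k^*=k/(k-1)$ and $L=\lceil\log T\rceil$. Since the error is bounded, we may assume that $T$ exceeds a constant depending on $d$.

### 1.3 Summary of Contributions

- **An upper bound without LkSS.** Under (1), an algorithm that knows none of $k,\lambda,H,\mu,M$ has expected error at most $C(\log^{d-1}T/T)^{k/(2k-2)}$ (Theorem 2).
- **A matching lower bound.** For $k>2$ and $\mu<M$, no algorithm does better on smooth UC functions, even with known parameters (Theorem 4).
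- **No logarithms under LkSS.** One algorithm attains the rate above in general and the rate $CT^{-k/(2k-2)}$ under UC and LkSS (Theorem 3). The proof in [1] loses a factor of about $\log^3T$ in the budget. Our improvement rests on an adaptive threshold learner with no logarithmic loss (Theorem 1).

## 2 Preliminary Insights

### 2.1 What LkSS Provides

Convexity gives $f(x)-f^*\le\|\nabla f(x)\|\|x-x^*\|$. Together with (1), this yields
$$f(x)-f^*\le C\|\nabla f(x)\|^{k^*}.\tag{3}$$
Under UC and LkSS we also have
$$c\,|\partial_jf(x)|^{k^*}\le\tfrac\lambda2\|x-x^{(j)}\|^k\le f(x)-f(x^{(j)})\le\Lambda\|x-x^{(j)}\|^k.\tag{4}$$
As shown in [1], an exact search along a random coordinate therefore removes a constant fraction of the error on average.

For $k>2$, LkSS is restrictive. The derivative of $\|x-x^*\|^k$ has a simple zero on every coordinate line that misses $x^*$, so this function violates it. A general smooth UC function can have a narrow valley that is not aligned with the axes, and coordinate steps make little progress there.

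### 2.2 Searching on a Line

Adaptive threshold learners later than [1] run sequential tests at several points of a shrinking interval [5, 6]. Our first learner has this form, with a stopping boundary chosen to avoid logarithmic losses. Our second learner uses the multiplicative updates of Burnashev and Zigangirov [7] and Karp and Kleinberg [8]. Taking a quantile of the queried points as the answer is an idea from [8, 9].

### 2.3 Searching in a Box

Nesterov proposed minimizing on a slice of a square and discarding the side towards which the gradient points. This method was analysed in [10] and extended recursively to hypercubes in [11]. These methods solve the slice problem to a high accuracy, which noisy signs cannot supply within our budget. Sign-based bisection has also been studied under entrywise monotonicity [12] and diagonal dominance [13]. We keep the recursion on slices, but ask only for the following property.

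A point $x$ in an axis-parallel box $Q$ is **$\epsilon$-stationary in $Q$** if
$$\partial_jf(x)(x'_j-x_j)\ge-\epsilon|x'_j-x_j|\qquad\text{for all }j\text{ and all }x'\in Q.$$
A box is **balanced** if all its nondegenerate sides have length $D$ or $3D/4$ for some $D$. Slicing preserves this property, and so does removing an end quarter of a longest side. We will see that when only a quarter is removed, the tolerance $\epsilon$ grows by a constant factor per dimension, however many cuts are made.

## 3 Two One-Dimensional Learners

### 3.1 An Adaptive Threshold Learner Without Logarithmic Loss

Suppose that a label at $x\in[0,1]$ is a sign with mean $m(x)$, and that for unknown $t\in[0,1]$, $a>0$ and $k\ge2$,
$$m(x)\operatorname{sign}(x-t)\ge a|x-t|^{k-1}.\tag{5}$$

> **Algorithm 1: Fixed-Barrier Threshold Learner**
>
> **Input:** budget $N\ge1$. Start with $J=[0,1]$ and repeat the following epoch until the budget runs out.
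>
> 1. Query alternately at the points $x^-<x^+$ that trisect $J$, keeping a new sum of labels at each.
> 2. If the sum at $x^+$ reaches $\sqrt N$, remove the top quarter of $J$ and end the epoch.
> 3. If the sum at $x^-$ reaches $-\sqrt N$, remove the bottom quarter and end the epoch.
>
> **Output:** the midpoint $\hat t$ of $J$.

**Theorem 1.** *Under (5), Algorithm 1 satisfies $\mathbb E|\hat t-t|^k\le C(a,k)\,N^{-k/(2k-2)}$.*

*Proof.* Put $r=N^{-1/(2k-2)}$, and write the interval length in epoch $e$ as $D_e=\beta_er$. Fix $\beta$ larger than a sufficiently large constant. Consider the epochs with $\beta_e\ge\beta$, running the procedure without its budget limit. Allot $n_e=\lfloor N\beta/(8\beta_e)\rfloor$ pairs of queries to epoch $e$. These allotments total at most $N$ queries, and $n_e\ge1$ because $Nr\ge1$.

Suppose that epoch $e$ starts with $t\in J$. Put $\kappa=a(D_e/12)^{k-1}$, so that $\kappa\sqrt N\ge c\beta_e$.

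If $t$ is in the top quarter, the labels at $x^+$ have mean at most $-\kappa$. By Hoeffding's lemma, the exponential of $2\kappa$ times their sum is a supermartingale. Thus $t$ is removed with probability at most $\exp(-2\kappa\sqrt N)$. The bottom quarter is symmetric.

Wherever $t$ lies, one of the two sums has drift at least $\kappa$ towards its barrier. We have $n_e\kappa\ge c\beta\beta_e^{k-2}\sqrt N\ge2\sqrt N$. By Hoeffding's inequality, the epoch exceeds its allotment with probability at most $\exp(-n_e\kappa^2/8)\le\exp(-\kappa\sqrt N/4)$.

The $\beta_e$ form a geometric sequence, so these probabilities sum to at most $C\exp(-c\beta)$. If none of the bad events occurs, the algorithm reaches within budget an interval of length less than $\beta r$ that contains $t$. Later intervals lie inside it. Hence $\Pr(|\hat t-t|>\beta r)\le C\exp(-c\beta)$, and integrating this tail proves the theorem. ∎

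### 3.2 A Learner for Stationary Points

The next learner uses no growth condition. A single factor $L$ pays both for the search and for the confidence level.

**Lemma 1.** *Given a coordinate segment $Q\subset S$ and an integer $1\le n\le T$, one can find a $C/\sqrt n$-stationary point in $Q$ with probability at least $1-T^{-3}$. The procedure uses at most $201nL$ queries and no problem parameters.*

*Proof.* Parametrize $Q$ by $[0,1]$, and put $\epsilon=4/(\mu\sqrt n)$. The $\epsilon$-stationary points form a nonempty interval $[t_1,t_2]$. The partial derivative along $Q$ is below $-\epsilon$ to its left and above $\epsilon$ to its right.

A *vote* at $t\in[0,1]$ is the majority of $n$ signs. Define the vote to be $-$ for $t<0$ and $+$ for $t>1$. A vote is *wrong* if it is $+$ with $t<t_1$, or $-$ with $t>t_2$. This has conditional probability at most $\exp(-8)$.

Start with the uniform probability density on $[-1,2]$, and perform $K=200L+1$ rounds. In each round, take a vote at the median of the current density. After a $+$, multiply the density by $5/4$ on the left and by $3/4$ on the right. After a $-$, do the reverse. By the Azuma–Hoeffding inequality, at most $K/10$ votes are wrong, except with probability $T^{-3}$.

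Let $\Pi$ be the product of the masses of $[t_1-1/T,t_1]$ and $[t_2,t_2+1/T]$, and let $I=[t_1-1/T,t_2+1/T]$. A wrong vote multiplies $\Pi$ by at least $9/16$. Any other vote multiplies it by $25/16$ if taken outside $I$, and by at least $15/16$ if taken in $I$. If at least half the votes were outside $I$, then $\log\Pi$ would increase by at least
$$K\left(0.4\log\tfrac{25}{16}+0.5\log\tfrac{15}{16}+0.1\log\tfrac9{16}\right)>0.08K>2\log(3T).$$
This is impossible, since $\Pi$ starts at $(3T)^{-2}$ and never exceeds $1$.

The median $\hat t$ of the vote locations therefore lies in $I$. Return $0$ if $\hat t\le1/T$, return $1$ if $\hat t\ge1-1/T$, and return $\hat t$ otherwise. In the last case, an interior $\epsilon$-stationary point lies within $1/T$ of the output. In the first two cases, an $\epsilon$-stationary point lies within $2/T$, and it satisfies the one-sided inequality needed at that endpoint. So the output is $(\epsilon+2H/T)$-stationary. ∎

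## 4 Stochastic-Sign Box Cutting

A *level-$n$ estimate* of $m_j(x)$ is the average of $8nL$ signs. Its error is at most $n^{-1/2}$, except with probability $2T^{-4}$.

### 4.1 A Subroutine for Slices

We define $\mathrm{Solve}(Q,n)$ for a balanced box $Q$ of dimension $q$. For $q=1$ it is the procedure of Lemma 1. For $q\ge2$, make the following cut $4qL$ times.

1. Choose a longest side $i$ of the current box, and run Solve, with the same $n$, on the perpendicular slice through its midpoint. Call the result $z$.
2. Take a level-$n$ estimate of $m_i(z)$. Remove the top quarter of side $i$ if the estimate is nonnegative, and the bottom quarter otherwise.

Every nondegenerate side of the final box $Q'$ has been cut and has length at most $(3/4)^{4L}\le1/T$. Return a vertex of $Q'$, choosing in each coordinate the endpoint shared with $Q$ if there is one.

**Lemma 2.** *For $1\le n\le T$, $\mathrm{Solve}(Q,n)$ uses at most $C_qnL^q$ queries, where $C_q$ depends only on $q$. It returns a $C/\sqrt n$-stationary point in $Q$ with probability at least $1-C_qL^{q-1}T^{-3}$.*

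*Proof.* The query count and failure probability follow by induction and a union bound. Suppose that all recursive calls and estimates succeed. Let $\epsilon=C/\sqrt n$ bound both their stationarity tolerance and $1/(\mu\sqrt n)$.

Let $x^\circ$ minimize $f$ on $Q'$. If $\partial_jf(x^\circ)<0$, then $x^\circ$ lies on the upper $j$-face of $Q'$. If $\partial_jf(x^\circ)>0$, it lies on the lower face. In either case, call $j$ *blocked* if that face was created by a cut. Order the blocked coordinates from the latest such cut to the earliest, and let $\nu_1,\nu_2,\dots$ be the corresponding values of $|\partial_jf(x^\circ)|$. There are at most $q$ of them.

Consider the cut belonging to $\nu_l$, with coordinate $i$, side length $D$ and slice point $z$. By symmetry, suppose that it removed the top quarter. Then $x^\circ_i-z_i=D/4$ and $\partial_if(z)\ge-\epsilon$. Monotonicity of the gradient and stationarity of $z$ give
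$$\sum_j\partial_jf(x^\circ)(x^\circ_j-z_j)\ \ge\ \nabla f(z)^\top(x^\circ-z)\ \ge\ -q\epsilon D.$$
Term $i$ on the left equals $-\nu_lD/4$. A coordinate blocked by a later cut contributes at most $\nu_{l'}D$, where $l'<l$. Every other term is nonpositive, because either its derivative vanishes or its face was already present when $z$ was computed. Hence
$$\nu_l\le4q\epsilon+4\sum_{l'<l}\nu_{l'},\qquad\text{so}\qquad\nu_l\le4q\,5^{l-1}\epsilon.$$

Let $x$ be the returned vertex. If $x_j$ is not the upper endpoint of $Q$, then the upper $j$-face of $Q'$ was created by a cut. Therefore
$$\partial_jf(x)\ge\partial_jf(x^\circ)-H\sqrt q/T\ge-4q\,5^{q-1}\epsilon-H\sqrt q/T.$$
The lower endpoint is symmetric. ∎

### 4.2 The Adaptive Algorithm and Its Analysis

Calling Solve on all of $S$ would cost $d$ logarithms. We save one by choosing the precision of each outer cut adaptively. Increasing the precision until a quarter can be discarded is a device from [14]. Here the threshold is proportional to $1/n$ rather than $1/\sqrt n$, which removes the need to know $M/\mu$.

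A *probe of level $n$* on a balanced box chooses a longest side $i$. It runs $\mathrm{Solve}(\cdot,n)$ on the slices at one third and two thirds of that side, obtaining $z^-$ and $z^+$. It then takes level-$n$ estimates $\hat m^\pm$ of $m_i(z^\pm)$. Since $d\ge2$, a probe costs at most $C'_dnL^{d-1}$ queries, for a known constant $C'_d$.

> **Algorithm 2: Adaptive Box Cutting**
>
> **Input:** budget $T$. Set $N=\lfloor T/(C'_dL^{d-1})\rfloor$, $\gamma_n=2\sqrt N/n$ and $Q_0=S$.
>
> In epoch $e=0,1,\dots$, let $D_e$ be the longest side length of $Q_e$. For $n=1,2,4,\dots$:
>
> 1. Stop if a probe of level $n$ would bring the sum of all levels used above $N$. Otherwise probe $Q_e$.
> 2. If $\hat m^+\ge\gamma_n$, remove the top quarter of the probed side. Otherwise, if $\hat m^-\le-\gamma_n$, remove the bottom quarter. A removal defines $Q_{e+1}$ and ends the epoch.
> 3. If neither holds, call the probe *inconclusive* and record $z^+$ with score $\gamma_nD_e$.
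>
> **Output:** a recorded point $\hat x$ of smallest score.

**Theorem 2.** *Under (1) and (2), Algorithm 2 makes at most $T$ queries and satisfies*
$$\mathbb Ef(\hat x)-f^*\le C\left(\frac{\log^{d-1}T}{T}\right)^{\frac k{2k-2}}.$$

*Proof.* The choice of $N$ ensures the query bound. There are at most $N$ probes. With probability at least $1-C/T$, every level-$n$ probe therefore has $C_0/\sqrt n$-stationary slice points and estimation errors at most $n^{-1/2}\le\gamma_n/2$. The complementary event contributes $C/T$ to the expected error, which is within the bound because $k/(2k-2)\le1$. We work on the good event and put $\Gamma_e=\min_{Q_e}f-f^*$. Two lemmas describe the outcomes of a probe.

**Lemma 3.** *An inconclusive probe of level $n$ in epoch $e$ has $f(z^\pm)-f^*\le\Gamma_e+C\gamma_nD_e$.*

*Proof.* We have $\partial_if(z^+)\le C\gamma_n$ and $\partial_if(z^-)\ge-C\gamma_n$. For $x\in Q_e$, convexity and stationarity give
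$$f(x)\ge f(z^+)-C\gamma_nD_e\ \text{ if }x_i\le z_i^+,\qquad f(x)\ge f(z^-)-C\gamma_nD_e\ \text{ if }x_i\ge z_i^-.$$
Taking $x=z^-$ in the first and $x=z^+$ in the second shows that $|f(z^+)-f(z^-)|\le C\gamma_nD_e$. At least one of the two inequalities applies to the minimizer on $Q_e$. ∎

**Lemma 4.** *There is a constant $c_0>0$ such that a cut at level $n\le c_0N$ has $\Gamma_{e+1}=\Gamma_e$. Every cut has $\Gamma_{e+1}\le\Gamma_e+CD_e/\sqrt N$.*

*Proof.* Suppose that the top quarter is removed. Then $\partial_if(z^+)\ge\gamma_n/(2M)$, and $z^+$ is retained. Each removed point $x$ has $x_i-z_i^+\ge D_e/12$, so
$$f(x)-f(z^+)\ge D_e\left(\frac{\sqrt N}{12Mn}-\frac{dC_0}{\sqrt n}\right).$$
The right side is nonnegative for $n\le c_0N$, where $c_0=(12MdC_0)^{-2}$. Otherwise it is at least $-dC_0D_e/\sqrt{c_0N}$. ∎

Put $r=N^{-1/(2k-2)}$, so that $r/\sqrt N=r^k$. Level $1$ is always inconclusive, since $\gamma_1\ge2$. Each epoch that contains a probe thus has a largest inconclusive level $n_e$, and its cut, if any, occurs at level $2n_e$. One of $z^\pm$ is at distance at least $D_e/6$ from $x^*$. If $\Gamma_e=0$, then Lemma 3 and (1) give $D_e^k\le C\gamma_{n_e}D_e$, that is,
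$$n_e\le CN(r/D_e)^{k-1}.\tag{6}$$

Call an epoch *long* if $D_e\ge\beta r$ and *short* otherwise, where $\beta$ is a large constant. The length $D_e$ shrinks by the factor $3/4$ every $d$ epochs. By (6), Lemma 4 and induction, $\Gamma_e$ stays zero through the long epochs. For large $\beta$ we then have
$$\sum_{\text{long}}n_e\le N/8,\qquad\sum_{\text{short}}D_e\le4d\beta r.$$
The second sum and Lemma 4 give $\Gamma_e\le Cr^k$ for every $e$.

The levels used, together with the final level that was refused, sum to at least $N+1$. They also sum to at most $1+4\sum_en_e$. Hence $\sum_{\text{short}}n_e\ge N/8$, and some short epoch has $D_e/n_e\le32d\beta r/N$. That epoch records a score $2\sqrt ND_e/n_e\le Cr^k$. The score of the output is no larger, so Lemma 3 gives $f(\hat x)-f^*\le Cr^k$. This proves Theorem 2. ∎

### 4.3 One Algorithm for Both Classes

We now place the coordinate descent method of [1] in front of Algorithm 2, with a new line search and unequal epoch budgets.

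> **Algorithm 3: Descend, Test, Cut**
>
> **Input:** budget $T$. Choose $x_0\in S$, and set $E=L^2$ and $\gamma=\sqrt{12dL^{d-1}/T}$.
>
> 1. For $e=1,\dots,E$, obtain $x_e$ by running Algorithm 1 along a uniformly random coordinate through $x_{e-1}$, with budget $N_e=T/(6(E-e+1)^2)$.
> 2. Average $\lfloor T/(3d)\rfloor$ signs at $x_E$ in each coordinate.
>
> **Output:** $x_E$ if all the averages lie in $[-2\gamma,2\gamma]$. Otherwise, the output of Algorithm 2 with budget $\lfloor T/3\rfloor$.

Each of the three stages uses at most $T/3$ queries. Except with probability $2d/T$, all averages in step 2 are within $\gamma$ of their means. On that event, an accepted $x_E$ has $\|\nabla f(x_E)\|\le C\gamma$, so its error is at most $C\gamma^{k^*}$ by (3). After a rejection, Theorem 2 gives expected error at most $C\gamma^{k^*}$ as well.

Now assume UC and LkSS, and put $\Delta_e=f(x_e)-f^*$. By UC, each coordinate line satisfies (5) with $a=\mu\lambda$ and with the line minimizer as threshold. By (3) and (4), an exact line search would reduce the error by at least $c\Delta_{e-1}$ on average. By Theorem 1 and (4), our line search is worse by at most $CN_e^{-k/(2k-2)}$ in expectation. Hence $\mathbb E\Delta_e\le(1-c)\mathbb E\Delta_{e-1}+CN_e^{-k/(2k-2)}$, and
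$$\mathbb E\Delta_E\le(1-c)^{L^2}\frac d\mu+C\sum_{i\ge1}(1-c)^{i-1}\left(\frac{6i^2}T\right)^{\frac k{2k-2}}\le CT^{-\frac k{2k-2}}.$$

If the averages are accurate and $x_E$ is rejected, then some $|\partial_jf(x_E)|$ is at least $\gamma/M$. By (4), this forces $\Delta_E\ge c\gamma^{k^*}$. Markov's inequality bounds the rejection probability by $2d/T+C\gamma^{-k^*}\mathbb E\Delta_E$. The last stage therefore adds at most $C/T+C\,\mathbb E\Delta_E$ to the expected error. We have proved the following.

**Theorem 3.** *Algorithm 3 knows only $T$ and $d$, and makes at most $T$ queries to the oracle (2). For every $k\ge2$, its output satisfies*
$$\mathbb Ef(\hat x)-f^*\le\begin{cases}C\,(\log^{d-1}T/T)^{k/(2k-2)}&\text{under the growth condition (1)},\\[2pt]C\,T^{-k/(2k-2)}&\text{under UC and LkSS}.\end{cases}$$

## 5 A Matching Lower Bound

**Theorem 4.** *Let $d\ge2$, $k>2$, $0<\mu<M$ and $0<\lambda\le\min\{H,1/M\}/(8d^{k/2})$. For all sufficiently large $T$ and every randomized algorithm making $T$ queries, there are a UC function with parameters $(k,\lambda)$ and $H$-Lipschitz gradient, and an oracle satisfying (2), such that*
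$$\mathbb Ef(\hat x)-f^*\ge c\left(\frac{\log^{d-1}T}T\right)^{\frac k{2k-2}}.$$

Some upper bound on $\lambda$ is needed for the class to be nonempty.

The proof hides one bit under $d-1$ nested valleys. To see one level, an algorithm must first locate the floor of the next, and this costs a logarithmic factor each time. Nested searches also underlie the two-dimensional lower bound for Tarski fixed points [15]. The difficulty here is that (2) exposes the zero set of each partial derivative. We must shape each valley so that these sets reveal nothing extra, while keeping the function convex.

### 5.1 A Family of Nested Valleys

Let $\ell$ be a large integer and put $\delta=\exp(-\ell)$. Constants do not depend on $\ell$, and $o(1)$ refers to $\ell\to\infty$. In the next lemma, $F$ is the objective and $V$ is the distorted gradient that the algorithm sees.

**Lemma 5.** *Let $q\ge1$, let $\mathcal A\subset\mathbb R^q$ be finite, and let $0<\alpha\le1$. There are a positive definite quadratic form $P$, a vector $v\ne0$ and constants $R,p,\kappa,C>0$ with the following property. For each large $\ell$ there is a random triple $(b,F,V)$, with $b$ a uniform sign, $F:\mathbb R^q\to\mathbb R$ and $V:\mathbb R^q\to\mathbb R^q$, such that:*

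*(a) $F=P$ and $V=\nabla P$ outside the ball of radius $R$ about $0$. Everywhere, $|F-P|$, $\|\nabla F-\nabla P\|$ and $\|V-\nabla P\|$ are at most $C$.*

*(b) $F$ is $\kappa$-strongly convex, $\nabla F$ is $\delta^{-p}$-Lipschitz, and the minimizer of $F$ is within $C\delta$ of $bv$.*

*(c) $|a^\top(V-\nabla F)|\le\alpha|a^\top\nabla F|+C\delta$ everywhere, for each $a\in\mathcal A$.*

*(d) Let an inspection return the restriction of $V$ to a chosen ball of radius $\delta^p$. Any algorithm making fewer than $\ell^{q-1}$ inspections guesses $b$ with probability at most $1/2+o(1)$.*

*Proof.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $q=1$, take $F(y)=y^2/2-bv\,y\zeta(y)$ with a small constant $v>0$, and take $V=F'$. Property (d) holds because no inspection is allowed.

For the induction step, let $\mathcal A\subset\mathbb R^{q+1}$. We may assume that $\mathcal A$ is nonempty and omits $0$. Choose orthonormal coordinates $(y,u)\in\mathbb R^q\times\mathbb R$ in which every $a\in\mathcal A$ has a nonzero last coordinate, and rescale so that $a=(a',1)$. Apply the induction hypothesis to the set $\{a'-\tilde a':a,\tilde a\in\mathcal A\}$ with tolerance $\alpha/2$. Keep the notation of the lemma for the resulting objects, and mark the new ones with a subscript $+$. Put
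$$h=F-P,\qquad G_a=a'^\top\nabla F,\qquad U_a=a'^\top(V-\nabla F).$$
By (c),
$$|U_a-U_{\tilde a}|\le\tfrac\alpha2|G_a-G_{\tilde a}|+C\delta.\tag{7}$$

**Step 1: constants and random offsets.** Let $C_0\ge1$ bound $|G_a|$, $|U_a|$, $|a'^\top\nabla P|$ and $|a^\top\nabla(\zeta(u)h(y))|$ for $\|y\|\le R+2$ and $a\in\mathcal A$. Set $A=20C_0/\alpha$. Choose a smooth, compactly supported $\xi:\mathbb R^q\to[0,1]$ that equals $1$ for $\|y\|\le R+2$ and satisfies $A\|\nabla^2\xi\|\le\kappa/4$. After these choices, let $B$ be a sufficiently large constant. Set
$$w=\delta^{p+1},\qquad\rho=w^{q+3}\delta^3.$$

Take a smooth partition of unity $\chi_z(y)=\chi((y-z)/w)\ge0$, indexed by $z\in w\mathbb Z^q$, with $\chi_z$ supported in $\|y-z\|_\infty<w$. For each $y$, fix an index $z(y)$ of largest weight. This weight is at least $2^{-q}$. Draw independent offsets $\theta_z$, uniform on $[0,w^3]$ and independent of $(b,F,V)$. The floor of the new valley is the graph of
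$$\phi(y)=\sum_z\chi_z(y)\theta_z.$$

**Step 2: the cross-section.** Using McShane's formula for Lipschitz extension, define
$$\omega_z(s)=\min_{a\in\mathcal A}\left\{\tfrac\alpha2|s+G_a(z)|-U_a(z)\right\}\quad\text{if }\|z\|\le R,$$
and put $\omega_z=0$ otherwise. Each $\omega_z$ is $\alpha/2$-Lipschitz, and $|\omega_z(s)|\le0.6\alpha A$ for $|s|\le A$. By (7) and the triangle inequality,
$$|\omega_z(s)+U_a(z)|\le\tfrac\alpha2|s+G_a(z)|+C\delta\qquad(a\in\mathcal A).\tag{8}$$
This also holds for $\|z\|>R$, where $U_a(z)=0$. For $|s|\le A$, let
$$\tau(y,s)=s+\sum_z\chi_z(y)\omega_z(s),\qquad K(y,s)=\phi(y)s+\rho\int_0^s\tau(y,s')\,ds'.$$
The slope of $\tau$ in $s$ lies in $[1/2,3/2]$. The $y$-derivatives of $K$ and $\partial_sK$ of order $i\le2$ are $O(w^{3-i})$. Define $P_+=P(y)+Bu^2/2$ and
$$F_+(y,u)=P_+(y,u)+\zeta(u)\Big[h(y)+\xi(y)\max_{|s|\le A}\{su-K(y,s)\}\Big].$$

The maximizer $s=s(y,u)$ is unique and $O(1/\rho)$-Lipschitz, because $K$ is $\rho/2$-strongly convex in $s$. The maximum has gradient $(-\nabla_yK,s)$. Write $t=(u-\phi(y))/\rho$. Either $t=\tau(y,s)$, or $s=\pm A$ and $t$ lies beyond $\tau(y,\pm A)$.

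Put $A_1=(1+0.6\alpha)A$, and call the region $|t|\le A_1$ the *strip*. Outside the strip we have $s=\sigma A$, where $\sigma=\operatorname{sign}t$. Inside it, for $\|y\|\le R+1$, we have $u=O(w^3)$ and
$$\nabla F_+=(\nabla F(y),s)+O(\delta).\tag{9}$$

**Step 3: the field and property (a).** Let $\Psi_\sigma=P_++\sigma A\,u\,\zeta(u)\xi(y)$. These two functions are deterministic. Define
$$V_+(y,u)=\begin{cases}\nabla\Psi_\sigma(y,u)&\text{outside the strip},\\ \big(\sum_z\chi_z(y)V(z),\ t\big)&\text{in the strip, if }\|y\|\le R+1,\\ \nabla F_+(y,u)&\text{in the strip, if }\|y\|>R+1.\end{cases}$$
Property (a) follows from these formulas and the compact supports of $h$, $\zeta$ and $\xi$.

The field is local in the following sense. Outside the strip, $V_+(y,u)$ is determined by $\sigma$. Inside the strip, it is determined by the pairs $(\theta_z,V(z))$ with $\|z-y\|_\infty<w$. In the third case this holds because $h$ and the relevant $\omega_z$ vanish.

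**Step 4: property (b).** Write $F_+=\max_{|s|\le A}\Phi_s$, where $\Phi_s=P_++\zeta h+\zeta\xi\,(su-K(y,s))$. Each $\Phi_s$ has a Lipschitz gradient. Almost everywhere, the $yy$ block of its Hessian is
$$(1-\zeta)\nabla^2P+\zeta\nabla^2F+su\zeta\,\nabla^2\xi+O(w)\succeq\tfrac\kappa2I.$$
Here $\nabla^2P\succeq\kappa I$ because $F=P$ outside a ball. The mixed block is $O(1)$ and the $uu$ entry is $B+O(1)$, with bounds independent of $B$. For large $B$, every $\Phi_s$ is therefore $\kappa/4$-strongly convex, and so is $F_+$.

The gradient of $F_+$ is $O(1/\rho)$-Lipschitz, so we may define $p_+$ by $\delta^{p_+}=\rho\delta$. The minimizer $y^*$ of $F$ has $\|y^*\|\le R$ by (a). At the point $(y^*,\phi(y^*)+\rho\tau(y^*,0))$ we have $s=0$, so (9) gives $\nabla F_+=O(\delta)$. By strong convexity, the minimizer of $F_+$ is within $O(\delta)$ of $bv_+$, where $v_+=(v,0)$.

**Step 5: property (c).** Outside the strip, $\nabla F_+=V_++\nabla(\zeta h)+O(\delta)$. This proves (c) there when $\|y\|>R$. When $\|y\|\le R$,
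$$\sigma\,a^\top V_+=\sigma\,a'^\top\nabla P+\sigma Bu+A(u\zeta)'\ge A-C_0-o(1).$$
For $|u|\le1/2$ this uses $\sigma u\ge-w^3$. For $|u|>1/2$ it holds because $B$ is large. Hence $|a^\top\nabla F_+|\ge A-2C_0-o(1)\ge C_0/\alpha$, while the error in (c) is at most $C_0+O(\delta)$.

Inside the strip, only the case $\|y\|\le R+1$ needs proof. If $\chi_z(y)>0$, then $G_a(z)-G_a(y)=O(\delta^{-p}w)=O(\delta)$. By (9),
$$a^\top\nabla F_+=s+G_a(y)+O(\delta),\qquad a^\top(V_+-\nabla F_+)=t-s+\sum_z\chi_z(y)U_a(z)+O(\delta).$$
If $t=\tau(y,s)$, then (c) follows by averaging (8) with the weights $\chi_z(y)$. Otherwise $|s|=A$ and $|t-s|\le0.6\alpha A$. The error is then at most $0.65\alpha A+O(\delta)$, while $|a^\top\nabla F_+|\ge0.95A-O(\delta)$. So (c) holds again.

**Step 6: property (d).** Call a point $(y,u)$ a *hit* if $|t|\le A_1+2$. For a fixed point, conditionally on all offsets except $\theta_{z(y)}$, the probability of a hit is at most
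$$\pi:=2^{q+1}(A_1+2)\rho/w^3=O(w^q\delta^3).\tag{10}$$

Consider an algorithm that makes fewer than $\ell^q$ inspections of $V_+$. We give it more informative answers. If the centre $(y,u)$ is not a hit, the inspected ball misses the strip, and we report $\sigma$. If it is a hit, we say so and reveal $(\theta_z,V(z))$ for all $z$ with $\|z-y\|_\infty\le2w$. By Step 3, these answers determine the inspections. Call a hit *fresh* if $\theta_{z(y)}$ was not revealed earlier.

To count fresh hits, fix $(b,F,V)$, the algorithm's random seed, and a word in $\{+,-,\mathrm{hit}\}^{\ell^q}$. Run the algorithm with answer types read from this word, revealing the true pairs whenever the word declares a hit. On impossible histories, extend the algorithm arbitrarily. In this run, the unrevealed offsets remain independent and uniform. Each declared fresh hit is thus a true hit with conditional probability at most $\pi$, and the values revealed at that step decide whether it is. The actual run coincides with the run of its own word. A union bound over words gives
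$$\Pr(\text{at least }\ell^{q-1}\text{ fresh hits})\le3^{\ell^q}\pi^{\ell^{q-1}}\le\big(3\exp(-2)\big)^{\ell^q}=o(1).$$

The $y$-part of a hit that is not fresh lies within $3w$, in the maximum norm, of the $y$-part of an earlier hit. Every revealed $z$ therefore lies within Euclidean distance $3\sqrt q\,\ell^qw\le\delta^p$ of the $y$-part of a fresh hit made no later. A simulator that draws the offsets itself can thus reproduce the run with one inspection of $V$ per fresh hit. Stop the simulator before its $\ell^{q-1}$-th inspection. The induction hypothesis now gives (d). ∎

### 5.2 From Inspections to Noisy Signs

Apply Lemma 5 in dimension $d=q+1$, with $\mathcal A$ the standard basis. Keep the notation of the last induction step, so that the family is $(b,F_+,V_+)$ with radius $R_+$. The index $j$ refers to the original axes. We will use the fact that two signs with means $m,m'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(m-m')^2$.

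**Lemma 6.** *Suppose that a query $(x,j)$ with $\|x\|\le R_+$ returns a sign of mean $g\,[V_+(x)]_j$, where $g>0$ and these means lie in $[-1/2,1/2]$. There is a constant $c_1>0$ such that, if $Tg^2\le c_1\ell^{d-1}$, no algorithm making $T$ queries guesses $b$ with probability above $0.6+o(1)$.*

*Proof.* Group the query points into cells according to $z(y)$. There are $O(w^{-q})$ cells. Put $n_0=\delta w^q/g^2$, and modify the oracle so that in each cell the first $\lfloor n_0\rfloor$ queries in the strip receive fair coins. By the chain rule, the divergence between the modified and original experiments is $O(w^{-q}n_0g^2)=O(\delta)$. By Pinsker's inequality, the success probability changes by $o(1)$.

Call a cell *heavy* if it receives more than $n_0$ queries in the strip. A simulator that draws the offsets can implement the modified oracle with one inspection of $V$ per heavy cell. By Lemma 5(d), it suffices to show that there are fewer than $\ell^{q-1}$ heavy cells with probability at least $0.9$.

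Consider a reference experiment in which all answers are fair coins, and write $\mathbb E_0$ for its expectation. Its queries are independent of the offsets. Condition on the queries, and suppose that $T_z$ of them lie in cell $z$. By (10) and Markov's inequality, this cell is heavy with probability at most $T_z\pi/n_0$. These probabilities sum to $O(Tg^2\delta^2)\le\delta$.

Whether cell $z$ is heavy depends only on the offsets $\theta_{z'}$ with $\|z'-z\|_\infty\le w$. Split the cells into $3^q$ classes according to $z/w$ modulo $3$. Within a class these events are conditionally independent. The number $X$ of heavy cells in a class therefore satisfies
$$\log\mathbb E_0\exp(\ell X)\le\delta\exp(\ell)=1.$$

The modified experiment has divergence at most $CTg^2$ from the reference, as a joint law of the instance and the transcript. The Donsker–Varadhan inequality gives
$$\ell\,\mathbb EX\le CTg^2+\log\mathbb E_0\exp(\ell X)\le Cc_1\ell^q+1.$$
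Sum over the classes and apply Markov's inequality. The probability of at least $\ell^{q-1}$ heavy cells is at most $3^q(Cc_1+\ell^{-q})$, which is below $0.1$ for small $c_1$ and large $\ell$. ∎

### 5.3 Proof of Theorem 4

Use the family above with $\alpha=(M-\mu)/(M+\mu)$. Let $x_c$ be the centre of $S$, and put $\bar\mu=(M+\mu)/2$ and $H_0=\frac12\min\{H,1/M\}$. For a small constant $c_2>0$, set
$$\ell=\left\lfloor\frac{(k-2)\log T}{4p_+(k-1)}\right\rfloor,\qquad g=\sqrt{\frac{c_1\ell^{d-1}}T},\qquad r=c_2\,g^{1/(k-1)}.$$
Since $k>2$, we have $\ell=\Theta(\log T)$. Define
$$f(x)=\frac{gr}{\bar\mu}F_+\!\left(\frac{x-x_c}r\right)+\frac{H_0}2\sum_j\max\{|x_j-\tfrac12|-R_+r,\,0\}^2.$$
The second term vanishes on the ball $\mathcal B$ of radius $R_+r$ about $x_c$, and $f$ is deterministic outside $\mathcal B$. The minimizer of $f$ lies in $\mathcal B$, within $O(r\delta)$ of $x_c+brv_+$.

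*Smoothness.* The gradient of the first term has Lipschitz constant $O(g^{(k-2)/(k-1)}\delta^{-p_+})=o(1)$. For large $T$, the gradient of $f$ is therefore $H$-Lipschitz, and $|\partial_jf|\le H_0/2+o(1)\le1/(2M)$ on $S$.

*Uniform convexity.* Each summand of the second term has second derivative $H_0$ outside an interval of length $2R_+r$. Hence
$$f(x')-f(x)-\nabla f(x)^\top(x'-x)\ge\frac{\kappa_+g}{2\bar\mu r}\|x'-x\|^2+\frac{H_0}2\max\{\|x'-x\|_\infty-2R_+r,\,0\}^2.$$
If $\|x'-x\|_\infty\le4R_+r$, the first term on the right is at least $\frac\lambda2\|x'-x\|^k$ for small $c_2$, because $g/r=c_2^{1-k}r^{k-2}$. Otherwise the second term is at least
$$\frac{H_0}8\|x'-x\|_\infty^2\ge\frac{H_0}{8d^{k/2}}\|x'-x\|^k\ge\frac\lambda2\|x'-x\|^k.$$

*The oracle.* Outside $\mathcal B$, put $m_j=\bar\mu\,\partial_jf$. These answers have a known law and can be simulated. Inside $\mathcal B$, let $m_j(x)$ be the point nearest to $g\,[V_+((x-x_c)/r)]_j$ in the interval with endpoints $\mu\,\partial_jf(x)$ and $M\,\partial_jf(x)$. This oracle satisfies (2).

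By Lemma 5(c), its means in $\mathcal B$ differ from those of Lemma 6 by $O(g\delta)$. The divergence between the two experiments is $O(Tg^2\delta^2)=o(1)$. For large $T$, every guess of $b$ is therefore wrong with probability at least $1/3$.

*The error.* Guess $b$ according to which of $x_c\pm rv_+$ is nearer to $\hat x$. A wrong guess implies $\|\hat x-x^*\|\ge r\|v_+\|/2$. Averaging over the random family,
$$\mathbb E[f(\hat x)-f^*]\ge\frac\lambda6\left(\frac{r\|v_+\|}2\right)^k\ge c\left(\frac{\log^{d-1}T}T\right)^{\frac k{2k-2}}.$$
Some member of the family has at least this expected error. ∎

## 6 Discussion

Theorems 3 and 4 determine the minimax rate for smooth UC functions, up to constants, for every $k>2$ and every fixed $d\ge2$. Under LkSS, optimization from signs attains the rate of one-dimensional threshold learning, and adaptation costs only a constant. Without LkSS, each further dimension costs one factor $\log T$ in queries.

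The lower bound also separates signs from real-valued gradients. Each hard oracle is the sign of $\partial_jf(x)$ plus centred Gaussian noise, with a variance that depends on $(x,j)$ and is bounded above and below. With the real values and known parameters, the rate $O(T^{-k/(2k-2)})$ is attainable [3]. The hypothesis $\mu<M$ is needed for the same reason: when $\mu=M$, a rescaled sign is an unbiased estimate of the derivative.

Our results concern fixed dimension. The constant in Theorem 2 grows like $\exp(O(d^2))$, whereas coordinate descent under LkSS depends polynomially on $d$. Box cutting also uses the product structure of the domain, which the first stage of Algorithm 3 does not need. Finally, for $k=2$, LkSS follows from smoothness when derivatives vanish at line minima, as assumed in [1], and Theorem 3 then gives $O(1/T)$. When line minima are held at the boundary by the constraints, we have proved only $O(\log^{d-1}T/T)$ for $k=2$, and we do not claim that this is sharp.
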